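# Almost Sure Rates of Least Squares Forecasting for Stationary Gaussian Processes Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of predicting the next value of a stationary Gaussian process from the same trajectory on which the predictor is trained. We show that the squared error of a ridge least squares autoregression at the forecast time is at most a polylogarithmic multiple of its average error on the training sample plus the usual variance term. With the order selected from the data, this gives an almost sure squared error of $\tilde O(\min_k\{\delta_k+k/n\})$, where $\delta_k$ is the regularized approximation error of order $k$. The bound holds for every centered stationary Gaussian process. It requires no mixing, ergodicity or spectral density, allows orders up to $n/\mathrm{polylog}(n)$, and is minimax optimal up to logarithmic factors. We illustrate it on long-memory, non-invertible and non-ergodic processes.

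## I. Introduction

Autoregressive forecasts are used throughout signal processing, econometrics and control. They are normally trained on a trajectory and then applied to the end of that trajectory, so the fitted coefficients and their input are dependent. This setting is called *same-realization prediction*. When the process forgets its past slowly, or never, discarding a few observations does not remove the dependence.

The available guarantees are of three kinds.

(i) *Time-averaged guarantees* need few assumptions. Györfi and Lugosi [2] learn the best predictor of every stationary ergodic Gaussian process in the Cesàro sense, and regret bounds are known for marginally stable linear systems [3], [4]. Such results allow large errors at infinitely many times.

(ii) *Guarantees in expectation* concern a single forecast. They are known for short-memory autoregressions [5], [6] and, with small orders, for some long-memory processes [7]. For stationary data they can also be derived from regret bounds [8]. Markov's inequality turns them into weak consistency, but the resulting failure probabilities are not summable.

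(iii) *Almost sure guarantees* control every sufficiently late forecast. They are impossible over all stationary ergodic processes, by results of Bailey and Ryabko (see [9]). The Gaussian case was raised in [9, Remark 2] and again by Györfi and Sancetta [10]. Schäfer [11] proved strong consistency under summability conditions on the Wold coefficients.

We settle the rate problem for the third kind of guarantee, up to logarithmic factors. If $k$ past values approximate the best predictor with mean square error $\delta_k$, the benchmark squared error is $\min_k\{\delta_k+k/n\}$. Can one rule attain this benchmark almost surely, with no assumption on mixing or on the decay of correlations? We show that least squares does. To our knowledge, no rule was previously known to do so. We do not address consistency when $\delta_k$ decays arbitrarily slowly, which is the form of the question in [10].

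One step of our proof draws on the switched least squares analysis of Sayedana, Afshari, Caines and Mahajan [1]. They split a regression into modes driven by one covariate process, bound the empirical covariance of each mode along the trajectory, and apply the martingale theory of Lai and Wei [12]. A bound on average energy then takes the place of mean square stability. In our control of the training error, a bound on average energy takes the place of mixing. To pass to the forecast, we split the process into frequency bands, which we also call modes, and switch the signs of the modes at random. This preserves the law of the process and almost preserves the fitted coefficients, but it randomizes the input of the forecast.

### A. Contributions

- We bound the error of the forecast by the training error, for all orders up to $n/\mathrm{polylog}(n)$ simultaneously (Theorem 1).
- We prove a high-probability oracle inequality for a data-driven order, valid for every centered stationary Gaussian process (Theorem 2).
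- We deduce almost sure rates that adapt to the unknown memory of the process (Corollary 1). A lower bound shows that the oracle inequality is tight up to logarithms (Proposition 3).

### B. Organization

Sec. II gives the model, the predictor and the main results, and Sec. III proves them. Sec. IV discusses the assumptions, optimality and examples. Sec. V concludes.

### C. Notation

The Euclidean norm is $|u|$, and $Y_{1:n}=(Y_1,\dots,Y_n)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides powers of $\log n$. Spectral densities are taken with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. We write a.s. for almost surely.

## II. System model and problem formulation

**Assumption 1.** The process $\{Y_t\}_{t\in\mathbb Z}$ is real, centered, stationary and Gaussian.

A learner observes $Y_{1:n-1}$ and estimates $\mu_n=\mathbb E[Y_n\mid Y_{1:n-1}]$. Define
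$$m_t=\mathbb E[Y_t\mid Y_s,\ s<t],\qquad \varepsilon_t=Y_t-m_t,\qquad \sigma^2=\mathbb E\varepsilon_0^2 .$$
The case $\sigma=0$ is allowed. For an order $k$, let $x_t=(Y_{t-1},\dots,Y_{t-k})^\top$, with $k$ understood from the context.

**Definition 1.** The approximation error of order $k$, and its regularized version at precision $Q$, are
$$\delta_k=\min_{a\in\mathbb R^k}\mathbb E(a^\top x_0-m_0)^2,\qquad 
\delta_k(Q)=\min_{a\in\mathbb R^k}\Big\{\mathbb E(a^\top x_0-m_0)^2+\frac{1+|a|^2}{Q}\Big\}.$$

### A. Least squares forecasts

The predictor has one parameter $Q\ge n$. Set
$$L=\log Q,\qquad K=\lfloor n/L^{14}\rfloor,\qquad I=\{K+1,\dots,n-1\},\qquad T=|I|,$$
and write $\operatorname{avg}\xi_t=T^{-1}\sum_{t\in I}\xi_t$. For $1\le k\le K$, let $\hat u_k$ minimize
$$R(u)=\operatorname{avg}(Y_t-u^\top x_t)^2+(1+|u|^2)/Q$$
over $\mathbb R^k$. We select the order by a variant of Akaike's final prediction error [13]:
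$$\hat k\in\arg\min_{1\le k\le K}R(\hat u_k)\,(1+L^2k/n),\qquad g_n=\hat u_{\hat k}^\top x_n .$$
If $K=0$, we set $g_n=0$. The analysis uses the training error and the empirical innovation variance,
$$\mathcal E(u)=\operatorname{avg}(u^\top x_t-m_t)^2+(1+|u|^2)/Q,\qquad \hat\sigma^2=\operatorname{avg}\varepsilon_t^2 .$$

### B. The main results

In both theorems, $n$ exceeds an absolute constant, $Q\ge\max\{n,\mathbb EY_0^2\}$ and $K\ge1$. The first bound depends on the trajectory.

**Theorem 1.** Under Assumption 1, with probability at least $1-Q^{-3}$, for all $1\le k\le K$,
$$(\hat u_k^\top x_n-m_n)^2\le CL^5\Big(\mathcal E(\hat u_k)+L^2\hat\sigma^2\frac kn\Big).\tag{1}$$

**Remark 1.** Inequality (1) cannot hold uniformly over coefficient vectors. Even for white noise, a vector aligned with $x_n$ has a squared forecast error about $k$ times its training error. The usual Cauchy–Schwarz argument loses this factor of $k$, so the proof must use how $\hat u_k$ depends on the data.

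The second bound depends only on the law of the process.

**Theorem 2.** Under Assumption 1, with probability at least $1-1/Q$,
$$(g_n-\mu_n)^2\le CL^7\min_{1\le k\le K}\Big\{\delta_k(Q)+\sigma^2\frac kn\Big\}.$$

The regularization disappears from the bound under a weak excitation condition.

**Assumption 2.** There are $c_0,A>0$ such that the covariance matrix $\Gamma_k$ of $Y_{1:k}$ satisfies $\lambda_{\min}(\Gamma_k)\ge c_0k^{-A}$ for all $k$.

**Corollary 1.** Run the predictor with $Q_n=n^{\log n}$, so that $K_n=\lfloor n/\log^{28}n\rfloor$. Under Assumption 1,
$$(g_n-\mu_n)^2=O\Big(\log^{14}n\,\min_{1\le k\le K_n}\{\delta_k(Q_n)+k/n\}\Big)\quad\text{a.s.}$$
If Assumption 2 also holds, $\delta_k(Q_n)$ may be replaced by $\delta_k$. In that case, a.s.:

1. If $\delta_k=o(\log^{-14}k)$, then $g_n-\mu_n\to0$.
2. If $\delta_k=O(k^{-2\alpha})$ with $\alpha>0$, then $|g_n-\mu_n|=\tilde O(n^{-\alpha/(2\alpha+1)})$.
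3. If $\delta_k$ decays geometrically, then $|g_n-\mu_n|=\tilde O(n^{-1/2})$.

**Remark 2.** One predictor attains all these rates. We have not optimized the logarithmic exponents, and the cap $K$ is not meant as a practical tuning rule.

## III. Proofs of the main results

Since $L\ge\log n$, we may assume that $L$ exceeds any given absolute constant. In particular, $T\ge n/2$.

### A. Preliminary results

The first lemma shows that a stationary Gaussian sequence is unlikely to have an isolated spike, whatever its covariance.

**Lemma 1.** For every centered stationary Gaussian sequence $\{Z_t\}$,
$$\mathbb P\Big(Z_{N+1}^2>2\sum_{t=1}^NZ_t^2\Big)\le\sqrt2\;2^{-N/2}.$$

*Proof.* The event is open, so by adding vanishing white noise we may assume that the covariance is nonsingular. Let $\xi_i$ be independent standard Gaussians, and define
$$v_t(\nu)=\operatorname{Var}(Z_t\mid Z_i+\sqrt\nu\,\xi_i,\ 1\le i<t).$$
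The function $v_{N+1}$ is continuous, bounded and positive at $0$. Hence $v_{N+1}(\nu)=\nu$ for some $\nu>0$. By stationarity, $v_t(\nu)\ge\nu$ for $t\le N$.

Let $\Gamma$ be the covariance of $Z_{1:N}$ and put $W=\exp(-\sum_{t=1}^NZ_t^2/2\nu)$. Factoring $\det(\Gamma+\nu\,\mathrm{Id})$ into conditional variances gives
$$\mathbb EW=\det(\mathrm{Id}+\Gamma/\nu)^{-1/2}=\prod_{t=1}^N(1+v_t(\nu)/\nu)^{-1/2}\le2^{-N/2}.$$
Reweighting the law by $W/\mathbb EW$ amounts to conditioning on all the noisy observations being zero. Under this law, $Z_{N+1}\sim\mathcal N(0,\nu)$. The probability in question is therefore at most $\mathbb E[We^{Z_{N+1}^2/4\nu}]=\sqrt2\,\mathbb EW$. ∎

Fix $k\le K$ and let $\omega_j=\pi j/k$. The modes are defined by a smooth version of the doubly complementary filters of signal processing [14].

**Lemma 2.** There are real filters $\psi_0,\dots,\psi_k$ on $\mathbb Z$, with transfer functions $\Psi_j$, such that:

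(a) $\Psi_j$ is supported on $\{\omega:\big||\omega|-\omega_j\big|\le\pi/k\}$, $|\Psi_j|\le1$, and $\sum_j\Psi_j=1$.

(b) $\operatorname{Re}(\overline{\Psi_i}\Psi_j)=0$ for $i\ne j$. Hence $|\sum_js_j\Psi_j|=1$ for all signs $s_j\in\{\pm1\}$.

(c) $|\psi_j(a)|\le(C/k)\exp(-c\sqrt{|a|/k})$.

*Proof.* Let $\chi$ be the distribution function of the density proportional to $e^{-1/(x(1-x))}$ on $(0,1)$. Put
$$\Psi(x)=\tfrac12\big(e^{\mathrm i\pi\chi(x)}-e^{\mathrm i\pi\chi(x+1)}\big).$$
This function is supported on $[-1,1]$ and satisfies $\Psi(-x)=\overline{\Psi(x)}$. It belongs to the Gevrey class of order two, so its Fourier transform is $O(e^{-c\sqrt{|\xi|}})$ [15, Ch. 1].

Define $\Psi_j(\omega)=\sum_\zeta\Psi(k(\omega-\zeta)/\pi)$, where $\zeta$ ranges over the set $\{\pm\omega_j\}+2\pi\mathbb Z$. The filter is real, and rescaling the Fourier bound gives (c). On $[\omega_j,\omega_{j+1}]$ the only nonzero functions are $\Psi_j=(1+e^{\mathrm i\phi})/2$ and $\Psi_{j+1}=(1-e^{\mathrm i\phi})/2$, where $\phi=\pi\chi(k\omega/\pi-j)$. This gives (a) and (b). ∎

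Consider the stationary Gaussian process $z_t=(x_t^\top,m_t,\varepsilon_t)^\top\in\mathbb R^{k+2}$ and its modes $z^{(j)}=\psi_j*z$. All their coordinates have variance at most $Q$. For $u,v\in\mathbb R^{k+2}$, define the norms
$$|u|_j^2=\operatorname{avg}(u^\top z_t^{(j)})^2+Q^{-10}|u|^2,\qquad [u]_j=\sum_{i=0}^k\frac{|u|_i}{1+|i-j|},$$
and the cross terms
$$D_{ij}(u,v)=\operatorname{avg}\big[(u^\top z_t^{(i)})(v^\top z_t^{(j)})+(u^\top z_t^{(j)})(v^\top z_t^{(i)})\big].$$
Let $N=\lceil100L^2\rceil$ and $G=\lfloor T/(5N)\rfloor$. Let $I^+$ be the set of integers within distance $G$ of $I$. Then $G\ge3kL^3$ and $n\in I^+$.

**Proposition 1.** With probability at least $1-Q^{-5}$, the following hold for all $j$, $u$ and $v$.

**(P1)** We have $|u|_j^2\le2Q^{-10}|u|^2$ on a subspace $\mathcal N_j$ of codimension at most $3L$.

**(P2)** We have $|u^\top z_t^{(j)}|\le CL^2|u|_j$ for all $t\in I^+$.

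**(P3)** We have $\sum_{i\ne j}|D_{ij}(u,v)|\le\theta\,[u]_j[v]_j$, where $\theta=CL^5k/n$.

**Remark 3.** These properties say that each mode has low dimension, has no spikes, and is nearly orthogonal to the others. None of them compares an empirical covariance with its expectation. Without ergodicity, the two need not be close.

Call a random variable *negligible* if its mean absolute value is at most $Q^{-100}$. At most $Q^5$ such variables occur below. By Markov's inequality and the Gaussian tail bound, with probability at least $1-Q^{-6}$ they are all at most $Q^{-50}$ in absolute value, and $|z_t^{(j)}|\le Q^2$ for all $j$ and $t\in I^+$. We work on this event.

*Proof of (P1).* Let $q=\lceil L\rceil$. Let $\mathcal N_j$ consist of the vectors $u$ whose last two coordinates vanish and for which $U(\omega)=\sum_{l=1}^ku_le^{-\mathrm il\omega}$ has a zero of order at least $q$ at $\omega_j$. Its codimension is at most $2q+2\le3L$.

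For $u\in\mathcal N_j$, Taylor's formula gives $|U|\le\sqrt k\,|u|\,\pi^q/q!$ on the support of $\Psi_j$. The coordinates of $z_t^{(j)}$ along an orthonormal basis of $\mathcal N_j$ are therefore negligible. Hence
$$|u^\top z_t^{(j)}|\le Q^{-49}|u|,\qquad u\in\mathcal N_j,\ t\in I^+,\tag{2}$$
which implies (P1). ∎

*Proof of (P2).* Take a deterministic $Q^{-10}$-net of the unit ball of $\mathcal N_j^\perp$ with at most $(3Q^{10})^{3L}\le e^{33L^2}$ points. For a net point $u'$, let $Z_t=u'^\top z_t^{(j)}$.

Suppose that $t\in I^+$ is at or to the left of the midpoint of $I$. For each integer $b\in(G,2G]$, the times $t+b,\dots,t+Nb$ belong to $I$. Subsampling and time reversal preserve stationarity, so Lemma 1 gives
$$Z_t^2\le2\sum_{l=1}^NZ_{t+lb}^2$$
except with probability $\sqrt2e^{-34L^2}$. For the remaining $t$, use the times $t-lb$. A union bound over $j,u',t,b$ costs at most $Q^{-6}$.

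Now average over $b$. Each time in $I$ appears at most $N$ times, so
$$Z_t^2\le(2NT/G)\operatorname{avg}Z^2\le CL^4\operatorname{avg}Z^2 .$$
For any unit vector $u$, inequality (2) yields a net point with $|(u-u')^\top z_t^{(j)}|\le Q^{-8}+Q^{-49}$ on $I^+$. This error is at most $Q^{-5}\le|u|_j$, and (P2) follows. ∎

*Proof of (P3).* First let $|i-j|\ge3$. Set $\ell=\lceil9k/|i-j|\rceil$. Let $w$ be the indicator $\mathbf 1_I$ convolved $q'=\lceil100L\rceil$ times with the uniform distribution on $\{0,\dots,\ell-1\}$.

Take a coordinate $\xi$ of $z^{(i)}$ and a coordinate $\xi'$ of $z^{(j)}$. Their spectral measures $F,F'$ have disjoint supports, so the two processes are independent. On these supports, $\omega+\omega'$ is at distance at least $\pi|i-j|/(3k)$ from $2\pi\mathbb Z$. At such frequencies, the Fourier transform of the uniform distribution has modulus at most $1/3$. Thus
$$\mathbb E\Big(\sum_tw_t\xi_t\xi_t'\Big)^2=\iint|\hat w(\omega+\omega')|^2\,dF\,dF'\le T^2Q^29^{-q'},$$
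and the sum is negligible. Also, $w-\mathbf 1_I$ is supported in $I^+$ and has $\ell^1$ norm at most $2q'\ell$. By (P2),
$$|D_{ij}(u,v)|\le\frac{CL^5k}{n|i-j|}\big(|u|_i|v|_j+|u|_j|v|_i\big).\tag{3}$$
Here the negligible entries contribute at most $2Q^{-49}|u||v|$, which is absorbed because $|u|_i\ge Q^{-5}|u|$.

Next let $1\le|i-j|\le2$. Put $Z=\sum_{|l-j|\le3}u^\top z^{(l)}$, and define $Z'$ from $v$ in the same way. By Lemma 2(a), $u^\top z^{(i)}=\psi_i*Z$ and $u^\top z^{(j)}=\psi_j*Z$, and likewise for $v$. With $\beta(a,b)=\psi_i(a)\psi_j(b)+\psi_j(a)\psi_i(b)$, we obtain
$$TD_{ij}(u,v)=\sum_{t,l}Z_tZ'_{t-l}\sum_a\mathbf 1_I(t+a)\,\beta(a,a+l).$$
The series converges absolutely in mean. By Lemma 2(b), $\sum_a\beta(a,a+l)=0$ for every $l$. We may therefore replace $\mathbf 1_I(t+a)$ by $\mathbf 1_I(t+a)-\mathbf 1_I(t)$, which is nonzero for at most $2|a|$ values of $t$.

By Lemma 2(c), the terms with $\max(|a|,|a+l|)>kL^3$ define a bilinear form with negligible entries. The other terms involve only times in $I^+$. At those times, (P2) gives $|Z_t|\le CL^2[u]_j$ and $|Z_t'|\le CL^2[v]_j$. Since $\sum_{a,b}|a||\beta(a,b)|\le Ck$,
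$$|D_{ij}(u,v)|\le CL^4(k/n)[u]_j[v]_j.\tag{4}$$
Summing (3) and (4) over $i$ proves (P3). ∎

### B. Background on concentration

We use two published results. The first is a finite-time form of the martingale bound of Lai and Wei [12].

**Theorem 3** (see [16, Theorem 1]). Let $\varphi_t$ be predictable vectors, and let $\varepsilon_t$ be adapted and conditionally $\mathcal N(0,\sigma^2)$. Fix $\lambda>0$ and a time interval. Put $S=\sum_t\varepsilon_t\varphi_t$ and $V=\lambda\,\mathrm{Id}+\sum_t\varphi_t\varphi_t^\top$. With probability at least $1-\eta$,
$$S^\top V^{-1}S\le\sigma^2\big(\log\det(V/\lambda)+2\log(1/\eta)\big).$$

**Theorem 4** (see [17, Theorem 2]). Let $s$ be a uniform random sign vector, and let $s^j$ be $s$ with its $j$-th sign reversed. For every real function $\Phi$ and every $p\ge2$,
$$\|\Phi-\mathbb E\Phi\|_p\le C\sqrt p\;\Big\|\Big(\sum_j(\Phi(s)-\Phi(s^j))^2\Big)^{1/2}\Big\|_p .$$

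### C. Proof of Theorem 1

**Step 1: switching the signs.** Fix $k$, and put $z_t(s)=\sum_js_jz_t^{(j)}$. By Lemma 2(b), $z(s)$ has the same matrix spectral measure as $z$, and hence the same law. This invariance is also the basis of phase-randomized surrogate data [18].

Both sides of (1) are functions of $z$. It therefore suffices to prove (1) for $z(s)$, with $s$ uniform and independent of $z$. Fix a realization satisfying Proposition 1. From now on only $s$ is random, and $p=5L$.

Define
$$B_s(u,v)=\operatorname{avg}(u^\top z_t(s))(v^\top z_t(s))+u^\top v/Q,\qquad \|u\|^2=\sum_j|u|_j^2+|u|^2/Q,$$
and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. Young's convolution inequality gives
$$\sum_j[u]_j^2\le CL^2\|u\|^2.\tag{5}$$
Expanding $B_s$ over the modes,
$$B_s(u,v)=\langle u,v\rangle-(k+1)Q^{-10}u^\top v+\sum_{i<j}s_is_jD_{ij}(u,v).$$
Therefore (P3) and (5) imply
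$$|B_s(u,v)-\langle u,v\rangle|\le C\theta L^2\|u\|\|v\|,\qquad |(B_{s^j}-B_s)(u,v)|\le2\theta[u]_j[v]_j.\tag{6}$$
Since $\theta L^3\le CL^{-6}$, we have $\frac12\|u\|^2\le B_s(u,u)\le2\|u\|^2$.

Let $\mathcal X=\mathbb R^k\times\{0\}^2$. Define $h(s)\in\mathcal X$ by
$$B_s(h(s),v)=v^\top z_n(s)\quad\text{for all }v\in\mathcal X,$$
and put $\kappa(s)=\max_j[h(s^j)]_j$.

**Step 2: the effect of one switch.** Call a vector function $r(s)$ *admissible* if all differences $r(s)-r(s')$ lie in $\mathcal X$ and, for each $v\in\mathcal X$, the value $B_s(r(s),v)$ does not depend on $s$. Since $B_{-s}=B_s$ is positive definite, an admissible function is even. For a fixed vector $f$, the function
$$\Phi(s)=(r(s)+f)^\top z_n(s)$$
is then odd, and so has mean zero.

The difference $\Delta=r(s^j)-r(s)$ satisfies
$$\Delta^\top z_n(s^j)=B_{s^j}(\Delta,h(s^j))=(B_s-B_{s^j})(r(s),h(s^j)).$$
Also, $z_n(s^j)-z_n(s)=-2s_jz_n^{(j)}$. By (P2) and (6),
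$$|\Phi(s^j)-\Phi(s)|\le CL^2|r(s)+f|_j+2\theta[r(s)]_j\,\kappa(s).$$
Theorem 4 and (5) now give
$$\|\Phi\|_p\le C\sqrt L\Big(L^2\max_s\|r(s)+f\|+\theta L\,\|\kappa\|_p\max_s\|r(s)\|\Big).\tag{7}$$

**Step 3: bounding $\kappa$.** We bound $\kappa$ in terms of itself, as is done for resolvents in random matrix theory. Fix $i$. Choose a $\langle\cdot,\cdot\rangle$-orthonormal basis $y_1,\dots,y_k$ of $\mathcal X$ in which
$$|u|_i^2=\sum_l\lambda_l\langle y_l,u\rangle^2 .$$
Every $\lambda_l$ lies in $[0,1]$. By (P1), all but at most $3L$ of them are at most $2Q^{-9}$. Hence $\sum_l\lambda_l\le3L+1$.

Let $r_l(s)\in\mathcal X$ solve $B_s(r_l(s),v)=\langle y_l,v\rangle$ for all $v\in\mathcal X$. This function is admissible, $\|r_l(s)\|\le2$, and $\langle y_l,h(s)\rangle=r_l(s)^\top z_n(s)$. Apply (7) with $f=0$, and then the triangle inequality for $\|\cdot\|_{p/2}$:
$$\big\|\,|h|_i\big\|_p\le\Big(\sum_l\lambda_l\,\|\langle y_l,h\rangle\|_p^2\Big)^{1/2}\le CL\big(L^2+\theta L\|\kappa\|_p\big).$$
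Each $s^j$ is uniform, and $(k+1)^{1/p}\le C$. Consequently,
$$\|\kappa\|_p\le C\max_j\big\|[h]_j\big\|_p\le CL\max_i\big\|\,|h|_i\big\|_p\le CL^4+C\theta L^3\|\kappa\|_p .$$
The left side is finite and $C\theta L^3\le\frac12$, so
$$\|\kappa\|_p\le CL^4.\tag{8}$$

**Step 4: the forecast error.** Let $\hat u(s)$ be the least squares estimate computed from $z(s)$. Put $d(s)=(\hat u(s)^\top,-1,0)^\top$ and $f=(0,\dots,0,1)^\top$. The forecast error is $\Phi(s)=d(s)^\top z_n(s)$, and the training error is $B_s(d(s),d(s))$.

With $r(s)=d(s)-f$, the normal equations read $B_s(r(s),v)=0$ for $v\in\mathcal X$. Thus $r$ is admissible. For $\Delta=d(s')-d(s)$, inequality (6) gives
$$\tfrac12\|\Delta\|^2\le B_{s'}(\Delta,\Delta)=(B_s-B_{s'})(r(s),\Delta)\le C\theta L^2\|r(s)\|\|\Delta\|.$$
It follows that $\max_s\|d(s)\|\le2\min_s\|d(s)\|+C\theta L^2\|f\|$. Substituting this and (8) into (7),
$$\|\Phi\|_p\le CL^{5/2}\Big(\min_s\|d(s)\|+\theta L^3\|f\|\Big).$$
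By Markov's inequality, except with probability $e^{-p}=Q^{-5}$,
$$\Phi(s)^2\le CL^5\big(B_s(d(s),d(s))+\theta^2L^6B_s(f,f)\big).$$
Here $\theta^2L^6=CL^{16}k^2/n^2\le CL^2k/n$. Moreover, $B_s(f,f)$ is the empirical innovation variance plus $1/Q$, and $1/Q$ is at most the training error. This proves (1) for a fixed $k$ with failure probability at most $2Q^{-5}$. A union bound over $k\le K$ completes the proof. ∎

### D. Proof of Theorem 2

The vector $\varphi_t=(x_t^\top,m_t)^\top$ is predictable. By Markov's inequality, its average energy satisfies $\operatorname{avg}|\varphi_t|^2\le Q^8$ except with probability $Q^{-6}$. As in [1], a bound on average energy is all that the martingale argument needs.

Apply Theorem 3 with $\lambda=T/Q$ and $\eta=Q^{-5}$. Except with probability $2Q^{-4}$, we get $S^\top V^{-1}S\le C\sigma^2kL$ for all $k\le K$. For $w=(u^\top,-1)^\top$ we have
$$w^\top Vw=T\mathcal E(u),\qquad R(u)=\hat\sigma^2+\mathcal E(u)-2w^\top S/T .$$
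By the Cauchy–Schwarz inequality, for all $k\le K$ and $u\in\mathbb R^k$,
$$|R(u)-\hat\sigma^2-\mathcal E(u)|\le\tfrac12\mathcal E(u)+C\sigma^2Lk/n.\tag{9}$$

Let $k$ attain the minimum in the theorem, and let $a$ attain $\delta_k(Q)$. The Gaussian variables $a^\top x_t-m_t$ and $m_n-\mu_n$ have variance at most $\delta_k(Q)$. The innovations are i.i.d., and $n\ge L^{14}$. Hence, except with probability $Q^{-3}$,
$$\mathcal E(a)\le CL\,\delta_k(Q),\qquad (m_n-\mu_n)^2\le CL\,\delta_k(Q),\qquad \sigma^2/2\le\hat\sigma^2\le2\sigma^2.\tag{10}$$

Write $\gamma=L^2/n$, so that $\gamma K\le1$. For large $L$, (9) and (10) give
$$R(\hat u_{\hat k})(1+\gamma\hat k)\ge\hat\sigma^2+\tfrac12\mathcal E(\hat u_{\hat k})+\tfrac14\sigma^2\gamma\hat k,$$
$$R(a)(1+\gamma k)\le\hat\sigma^2+3\mathcal E(a)+3\sigma^2\gamma k .$$
By the choice of $\hat k$, the first left side is at most the second. Therefore
$$\mathcal E(\hat u_{\hat k})+\sigma^2\gamma\hat k\le CL^2\big(\delta_k(Q)+\sigma^2k/n\big).$$
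Theorem 1 holds for all orders at once, so it applies to $\hat k$. Combining it with this bound and (10) proves the claim. The failure probabilities sum to less than $1/Q$. ∎

### E. Proof of Corollary 1

The conditions of Theorem 2 hold for all large $n$, and $\sum_n1/Q_n<\infty$. The Borel–Cantelli lemma gives the first claim.

Under Assumption 2, the minimizer $a$ in $\delta_k$ satisfies $c_0k^{-A}|a|^2\le a^\top\Gamma_ka\le\mathbb EY_0^2$. Hence $\delta_k(Q_n)\le\delta_k+1/n$ for all $k\le n$, once $n$ is large. The three cases follow by taking $k$ of order $\sqrt n$, $n^{1/(2\alpha+1)}$ and $\log n$, respectively. ∎

## IV. Discussion on the assumptions and the rate

### A. The excitation condition

Assumption 2 places no restriction on spectral peaks or on the singular part of the spectrum, and it allows spectral zeros.

**Proposition 2.** Let $f$ be the density of the absolutely continuous part of the spectral measure. If $f^{-\eta}$ is integrable for some $\eta>0$, then Assumption 2 holds.

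The proof is in Appendix A. In particular, the assumption holds for any stationary Gaussian signal observed in independent white noise.

### B. Optimality

The following lower bound comes from a standard Bayesian argument. Related bounds appear in [5].

**Proposition 3.** Let $n$ be large and $1\le k\le n/\log^2n$. For every predictor $\tilde g_n(Y_{1:n-1})$, there is a stationary Gaussian autoregression of order $k$, with $\sigma=1$, coefficients satisfying $|a|^2\le100k/n$ and spectral density in $[1/4,4]$, such that
$$\mathbb P\big((\tilde g_n-\mu_n)^2\ge ck/(n\log n)\big)\ge1/2 .$$

The proof is in Appendix B. These processes have $\delta_j\le400k/n$ for $j<k$ and $\delta_j=0$ for $j\ge k$.

Now consider the class of processes with spectral density in $[1/4,4]$ and $\delta_j\le400j^{-2\alpha}$ for all $j$. Taking $k=\lfloor n^{1/(2\alpha+1)}\rfloor$ shows that no predictor improves the exponent $\alpha/(2\alpha+1)$ uniformly over this class. Theorem 2 with $Q=n^2$ attains that exponent.

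### C. Examples

**Example 1 (long memory).** Fractionally integrated noise with parameter $|d|<1/2$ has partial autocorrelations $d/(k-d)$ [19], so $\delta_k=O(1/k)$. Proposition 2 applies, and the forecast error is $\tilde O(n^{-1/4})$ a.s. The exponent does not deteriorate as $d$ approaches $1/2$, although the convergence rate of the sample covariances does.

**Example 2 (non-invertible and non-ergodic processes).** The process $Y_t=\varepsilon_t-\varepsilon_{t-1}$ has $\delta_k=\sigma^2/(k+1)$. A finite sum of stationary Gaussian sinusoids in white noise also has $\delta_k=O(1/k)$, as one sees by regressing on the sinusoids. The rate $\tilde O(n^{-1/4})$ holds for both. In the second case, the sample covariances do not converge to the true ones.

**Example 3 (learning a Kalman filter).** Suppose that $m_t=\sum_{l\ge1}a_lY_{t-l}$ with $|a_l|\le M\rho^l$ and $\rho<1$. This holds for the output of a stationary linear system whose Kalman filter is stable. If $k=\lceil2L/(1-\rho)\rceil\le K$, Theorem 2 bounds the squared forecast error by $O(L^8(1+\sigma^2)/n)$, with a constant depending only on $M$ and $\rho$. The mixing time of the system does not appear, and the output variance enters only through its logarithm.

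## V. Conclusion and future directions

We showed that least squares autoregression attains the oracle forecasting rate almost surely, up to logarithmic factors, for every centered stationary Gaussian process. A martingale bound controls the training error using only average energy. Random sign switching of frequency modes transfers this control to the forecast.

The optimal power of the logarithm remains to be determined. Other natural directions are vector observations with sharp dependence on the dimension, and linear processes with non-Gaussian innovations, whose law is not preserved by sign switching.

## References

[1] B. Sayedana, M. Afshari, P. E. Caines and A. Mahajan, "Strong consistency and rate of convergence of switched least squares system identification for autonomous Markov jump linear systems," arXiv:2112.10753.

[2] L. Györfi and G. Lugosi, "Strategies for sequential prediction of stationary time series," in *Modeling Uncertainty*, Kluwer, 2002.

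[3] U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang, "No-regret prediction in marginally stable systems," *COLT*, 2020.

[4] A. Tsiamis and G. J. Pappas, "Online learning of the Kalman filter with logarithmic regret," *IEEE Trans. Automat. Control*, 2023.

[5] A. Goldenshluger and A. Zeevi, "Nonasymptotic bounds for autoregressive time series modeling," *Ann. Statist.*, 2001.

[6] C.-K. Ing and C.-Z. Wei, "Order selection for same-realization predictions in autoregressive processes," *Ann. Statist.*, 2005.

[7] F. Godet, "Prediction of long memory processes on same-realisation," *J. Statist. Plann. Inference*, 2010.

[8] Y. Han, T. Jiang and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," *COLT*, 2024.

[9] L. Györfi, G. Morvai and S. Yakowitz, "Limits to consistent on-line forecasting for ergodic time series," *IEEE Trans. Inform. Theory*, 1998.

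[10] L. Györfi and A. Sancetta, "An open problem on strongly consistent learning of the best prediction for Gaussian processes," in *Topics in Nonparametric Statistics*, Springer, 2014.

[11] D. Schäfer, "Strongly consistent online forecasting of centered Gaussian processes," *IEEE Trans. Inform. Theory*, 2002.

[12] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, 1982.

[13] H. Akaike, "Statistical predictor identification," *Ann. Inst. Statist. Math.*, 1970.

[14] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*, Prentice Hall, 1993.

[15] L. Rodino, *Linear Partial Differential Operators in Gevrey Spaces*, World Scientific, 1993.

[16] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[17] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, "Moment inequalities for functions of independent random variables," *Ann. Probab.*, 2005.

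[18] J. Theiler, S. Eubank, A. Longtin, B. Galdrikian and J. D. Farmer, "Testing for nonlinearity in time series: the method of surrogate data," *Physica D*, 1992.

[19] J. R. M. Hosking, "Fractional differencing," *Biometrika*, 1981.

## Appendix A: Proof of Proposition 2

Let $M=\int f^{-\eta}\,d\omega/2\pi$ and $b=(2Mk)^{-1/\eta}$. By Markov's inequality, the set $\{f<b\}$ has normalized measure at most $1/(2k)$. For a unit vector $u\in\mathbb R^k$, the polynomial $U(\omega)=\sum_lu_le^{-\mathrm il\omega}$ satisfies $|U|^2\le k$ and $\int|U|^2\,d\omega/2\pi=1$. Therefore
$$u^\top\Gamma_ku\ge b\int_{\{f\ge b\}}|U|^2\,\frac{d\omega}{2\pi}\ge\frac b2 .\qquad∎$$

## Appendix B: Proof of Proposition 3

Draw $a\sim\mathcal N(0,\mathrm{Id}_k/n)$, and let
$$\mathcal A=\Big\{a:\ |a|^2\le100k/n,\ \sup_\omega\Big|\sum_la_le^{\mathrm il\omega}\Big|\le\tfrac12\Big\}.$$
By Bernstein's inequality, a trigonometric polynomial of degree $k$ is bounded by twice its maximum on $7k$ equally spaced points. Gaussian tail bounds and Markov's inequality then give $\mathbb P(\mathcal A)\ge0.98$ for large $n$. Each $a\in\mathcal A$ defines a causal stationary autoregression with spectral density in $[4/9,4]$.

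First start the recursion at rest. Set $Y'_t=0$ for $t\le-n$, and $Y_t'=a^\top x_t'+\varepsilon_t$ afterwards, with standard Gaussian $\varepsilon_t$. Given all $Y_t'$ with $t<n$, the posterior of $a$ is Gaussian with covariance $(n\,\mathrm{Id}+X)^{-1}$, where $X=\sum_{t<n}x_t'x_t'^\top$. Hence, with probability at least $0.92$,
$$\big(\tilde g_n(Y'_{1:n-1})-a^\top x_n'\big)^2\ge\frac{|x_n'|^2}{100\,(n+\lambda_{\max}(X))}.$$

For $a\in\mathcal A$, convolution by $a$ is an operator $H$ of norm at most $1/2$ on $\ell^2$. The covariance of $(Y_t')_{-n<t<n}$ therefore has eigenvalues in $[4/9,4]$. Each of the following then holds with conditional probability at least $0.98$, the second by the same grid argument:
$$|x_n'|^2\ge ck,\qquad \lambda_{\max}(X)\le\sup_\omega\Big|\sum_{t<n}Y_t'e^{\mathrm it\omega}\Big|^2\le Cn\log n .$$
So for some fixed $a\in\mathcal A$, the squared error is at least $ck/(n\log n)$ with probability at least $0.86$.

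Finally, let $Y$ be the stationary process with these coefficients and the same innovations. For $t>-n$ we have $Y-Y'=\sum_{i\ge0}H^ib$. Here $b$ is the contribution of the initial values; it is supported on $(-n,-n+k]$ and satisfies $\mathbb E|b|^2\le k$. Since $H^ib$ vanishes after time $-n+(i+1)k$,
$$\mathbb E|x_1-x_1'|\le C\sqrt k\,2^{-n/k}\to0 .$$
Given everything up to time $0$, the vectors $Y_{1:n-1}$ and $Y'_{1:n-1}$ are Gaussian with a common covariance, and their means are at Mahalanobis distance at most $|x_1-x_1'|/2$. Their total variation distance therefore tends to zero. Since $\mu_n=a^\top x_n$ is a function of $Y_{1:n-1}$, the lower bound holds for $Y$ with probability at least $1/2$. ∎
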